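\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{corollary}{Corollary}
\newtheorem*{Hyp}{H}
\newtheorem*{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lat}{\mathbb{L}}
\newcommand{\Dec}{\mathbb{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\e}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diag}{\operatorname{diag}}

\title[Large-$n$ spin glasses in three dimensions]{Absence of Spin Glass Order at Large $n$ for a Class of Three-Dimensional $O(n)$ Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the nearest neighbour $O(n)$ Edwards--Anderson spin glass in three dimensions, with independent symmetric couplings, in three cases: Gaussian couplings on $\Z^3$, with a quartic regularisation of any positive strength; Gaussian couplings on the edge-decorated cubic lattice, without regularisation; and, on $\Z^3$ without regularisation, a class of laws whose density is of order $|t|^{\alpha-1}$ at the origin, with $\alpha\leq1/6$. In each case and at every positive temperature we prove that the Legendre dual Gaussian model has no condensate. As $n$ and the volume diverge, in any order, the Gibbs measure approaches this centred Gaussian measure in transport distance per coordinate, uniformly in the boundary condition. In particular the Edwards--Anderson order parameter tends to zero; in the first case it is $O(1/\log n)$ in infinite volume. The unregularised model on $\Z^3$ with Gaussian couplings is not covered: there our estimate falls short by a power of a logarithm.

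\vspace{3mm}

\noindent\textbf{MSC:} 82B44, 82D30.
\end{abstract}

\maketitle

\section{Introduction and Main Result}

In high dimension a spherical constraint can be traded for a Gaussian weight with a Lagrange multiplier. For free energies this amounts to a Legendre transformation. For Gibbs measures the exchange may fail, as Berlin and Kac found for the ferromagnet on $\Z^3$ \cite{BK}. At low temperature the multiplier sticks to the edge of the spectrum, and a positive fraction of the constraint is carried by modes of vanishing energy. This condensation is the phase transition of the model.

The mean field spherical spin glass orders by the same mechanism \cite{KTJ}. Genovese and Tantari \cite{GT} showed that its free energy is the Legendre transform of that of a Gaussian spin glass with a quartic regularisation, and read this as an equivalence of ensembles. Here we ask what becomes of the equivalence, and of the ordered phase, when the interaction has short range and the lattice is three-dimensional.

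Let $\Lat$ be either $\Z^3$ or the edge-decorated cubic (Lieb) lattice
$$
\Dec:=\{x\in\Z^3:\ \text{at most one coordinate of $x$ is odd}\}.
$$
Edges join the sites of $\Lat$ at distance one. Put $V=V_L:=\Lat\cap[-L,L)^3$. Let $E$ be the set of edges with both endpoints in $V$, and $\partial E$ the set of those with exactly one. Each site carries a spin $S_x\in\R^n$ with $\|S_x\|^2=n$, and the spins outside $V$ are fixed to a boundary condition $\tau$. The Gibbs measure is
\begin{equation}\label{eq:gibbs}
d\omega^\tau_L:=\frac{1}{Z^\tau}\exp\Big(\sum_{xy\in E\cup\partial E}\Big[\beta J_{xy}\,S_x\cdot S_y-\frac{\kappa}{2n}(S_x\cdot S_y)^2\Big]\Big)\,d\sigma,
\end{equation}
where $\sigma$ is the product of the uniform measures on the spheres, $\beta>0$ and $\kappa\geq0$. For $\kappa=0$ this is the vector model of Edwards and Anderson \cite{EA}. The quartic term is a multiple of the disorder variance of the first one, as is the regularisation of the mean field Gaussian model in \cite{GT}. Our assumption is the following.

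\begin{Hyp}
The couplings $J_e$ are independent with a common symmetric law $\nu$, and one of these three conditions holds.
\begin{enumerate}
\item[\textbf{H1}] $\Lat=\Z^3$, $\kappa>0$ and $\nu$ is standard Gaussian. We set $a:=0$.
\item[\textbf{H2}] $\Lat=\Dec$, $\kappa=0$ and $\nu$ is standard Gaussian. We set $a:=1$.
\item[\textbf{H3}] $\Lat=\Z^3$, $\kappa=0$ and $\nu$ has density $|t|^{\alpha-1}g(|t|)$, where $0<\alpha\leq1/6$ and $g:[0,\infty)\to[0,\infty)$ satisfies $g(s+t)\leq C_0e^{-c_0t}g(s)$ for all $s,t\geq0$ and some $C_0,c_0>0$. We set $a:=6\alpha$.
\end{enumerate}
\end{Hyp}

The laws in \textbf{H3} come arbitrarily close to the Gaussian in total variation: it is enough to mix the Gaussian density with a small multiple of $|t|^{-5/6}e^{-t^2/2}$.

We measure spin glass order by the Edwards--Anderson parameter
\begin{equation}\label{eq:q}
q_{n,L}(\beta):=\E\sup_\tau\frac1{n|V|}\sum_{x\in V}\|\omega_L^\tau(S_x)\|^2 .
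\end{equation}
The supremum is inside the expectation, so the boundary condition may be adapted to the disorder.

As $n\to\infty$ the $O(n)$ model becomes a spherical model \cite{St,KT}, with one constraint per site when translation invariance is absent \cite{Kn,BM}. To describe it, put $h_e(t):=\beta J_et-\kappa t^2/2$ and
\begin{equation}\label{eq:Phi}
\Phi(Q):=\sum_{e\in E}h_e(Q_e)+\frac12\log\det Q,
\end{equation}
for positive definite $V\times V$ matrices $Q$ with unit diagonal. This function is strictly concave and tends to $-\infty$ at the boundary of its bounded domain, so it has a unique maximiser $X=X(J)$. The stationarity equations say that $M:=X^{-1}$ is a nearest neighbour operator:
\begin{equation}\label{eq:M}
M_{xy}=-K_{xy},\quad K_{xy}:=\beta J_{xy}-\kappa X_{xy}\quad(xy\in E),\qquad M_{xy}=0\quad(x\neq y,\ xy\notin E).
\end{equation}
The diagonal entries $\lambda_x:=M_{xx}$ are the Lagrange multipliers. The \emph{dual Gaussian model} is the centred Gaussian measure $\gamma_X$ on $(\R^n)^V$ under which the $n$ components are independent, each with covariance $X$. If $\mu_i$ are the eigenvalues of $M$, then $\sum_i1/\mu_i=\Tr X=|V|$. Hence
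$$
\cN_L(\eta):=\frac1{|V|}\sum_{i:\,\mu_i\leq\eta}\frac1{\mu_i}
$$
is the fraction of the constraint carried by the modes below $\eta$. There is a \emph{condensate} if $\E\,\cN_L(\eta)$ does not vanish when $L\to\infty$ and then $\eta\to0$.

In the physics literature the transition of the infinite-component spin glass is understood as such a condensation \cite{BM,Ha,AM}. The mean field model was solved in \cite{AJKT} and orders at low temperature. In dimension $d\leq2$ order is excluded by the Mermin--Wagner argument \cite{MW,MS}. For the short range model the upper critical dimension is predicted to be eight \cite{GMB}, and numerical work places the lower one near six (see \cite{LY,BWM}). On $\Z^3$, Lee, Dhar and Young \cite{LDY} found numerically that the transition temperature is zero at $n=\infty$. They also stressed that the order of the limits $n\to\infty$ and $L\to\infty$ needs care. When $n\to\infty$ first, the mean square of the two-point function vanishes even in the ordered phase of the mean field model. Decay of correlations alone, therefore, does not tell whether there is a spin glass phase. We know of no published proof that settles this question at low temperature on a three-dimensional lattice.

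For probability measures on $(\R^n)^V$ define the transport distance per coordinate by
$$
\cW(\mu,\mu')^2:=\inf\ \frac1{n|V|}\,\mathbf E\sum_{x\in V}\|z_x-z'_x\|^2,
$$
the infimum being over the couplings $(z,z')$ of $\mu$ and $\mu'$. For $t\geq16$ put
$$
\e(t):=(\log t)^{a-1}\quad\text{if }a<1,\qquad\qquad\e(t):=(\log\log t)^{-1}\quad\text{if }a=1 .
$$

\begin{theorem}
Assume \textbf{H} and let $\beta>0$. There is a constant $C$, depending only on $\beta$, $\kappa$ and $\nu$, with the following properties. The dual Gaussian model has no condensate: for all $L$ and $0<\eta\leq1/16$,
\begin{equation}\label{eq:main1}
\E\,\cN_L(\eta)\leq C\,\e(1/\eta).
\end{equation}
The spherical and Gaussian ensembles are equivalent: for all $n,L\geq16$,
\begin{equation}\label{eq:main2}
q_{n,L}(\beta)\ \leq\ \E\sup_\tau\cW(\omega_L^\tau,\gamma_X)^2\ \leq\ C\,\e\big(\min(n,L)\big).
\end{equation}
\end{theorem}

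\begin{remark}
The thermodynamic limit may be taken first. Under \textbf{H1}, for instance,
$$
\limsup_{L\to\infty}q_{n,L}(\beta)\leq\frac{C}{\log n}\qquad\text{for every }\beta>0.
$$
This is an effect of the disorder. For the ferromagnet on $\Z^3$ ($J_e=1$, $\kappa=0$) the infrared bound \cite{FSS} shows that the same quantity is at least $1-\beta_0/\beta$, with $\beta_0$ independent of $n$. The theorem does not say that the order parameter is zero for any fixed $n$.
\end{remark}

\begin{remark}
For $\kappa=0$ the duality behind the theorem reads
$$
\max_Q\Phi(Q)=\min_{\lambda}\ \frac12\Big(\sum_{x\in V}(\lambda_x-1)-\log\det(\diag\lambda-\beta J)\Big),
$$
the minimum being over the $\lambda\in\R^V$ for which $M':=\diag\lambda-\beta J$ is positive definite. It follows from $\log\det(M'Q)\leq\Tr(M'Q)-|V|$, with equality at $Q=X$, $M'=M$. This is the variational formula for the spherical pressure in \cite{GT}, with one multiplier per site. By (\ref{eq:main1}), under \textbf{H2} or \textbf{H3} the condensed low temperature branch of the mean field formula has no counterpart.
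\end{remark}

The proof occupies Section \ref{sec:proof} and is divided in three parts.

\begin{enumerate}
\item We bound the response of $X_{xy}$ to the couplings, uniformly in the volume. Each of the $|x-y|$ cuts between $x$ and $y$ can reverse the sign of $X_{xy}$, and so $\E X_{xy}^2$ is at most of order $1/|x-y|$, up to a factor $(\log|x-y|)^a$.
\item With the weight $X_{xy}^2$, three-dimensional space has essentially the volume growth of the plane. A logarithmic cutoff then gives (\ref{eq:main1}).
\item We bound the relative entropy between the two ensembles. In the absence of a condensate it controls the transport distance, which gives (\ref{eq:main2}).
\end{enumerate}

Several of the tools are known. Chatterjee \cite{Ch} used gauge symmetry to show that the Hermite expansion of an Edwards--Anderson two-point function starts at degree $|x-y|$, and our cut argument is a form of that observation. The second part is the cutoff argument of \cite{MW,MS}, in the weighted form familiar from the Liouville theorem of \cite{BCN} and its three-dimensional application in \cite{AC}. The entropy bound is a version of the theorem of Kac and Thompson \cite{KT}.

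Section \ref{sec:concl} contains the consequence for infinite volume Gibbs states and explains what is left open.

Throughout, $|x|$ is the $\ell^1$ norm on $\Z^3$, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, $\partial_e:=\partial/\partial J_e$, and $\Ent(\cdot|\cdot)$ is the relative entropy. The positive constants $c,C$ depend only on $\beta$, $\kappa$, $\nu$ and may change from line to line.

\section{Proof of the Theorem}\label{sec:proof}

\subsection{Response of the Gaussian Model to the Disorder}\label{sec:response}

In this subsection the restriction $\alpha\leq1/6$ of \textbf{H3} is not needed, and $0<\alpha\leq1$ suffices.

By the implicit function theorem $X$ is a smooth function of $J\in\R^E$. By uniqueness of the maximiser it is gauge covariant: for $\varsigma\in\{-1,1\}^V$,
\begin{equation}\label{eq:gauge}
J_{uv}\mapsto\varsigma_u\varsigma_vJ_{uv}\quad\text{implies}\quad X_{uv}\mapsto\varsigma_u\varsigma_vX_{uv}.
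\end{equation}
The vectors $p_u:=X^{1/2}\delta_u$ have unit length, and $|X_{uv}|\leq1$. We fix two distinct sites $x,y\in V$ and write
$$
f(J):=X_{xy}(J),\qquad\rho_u:=\sum_{e\in E:\,e\ni u}|J_e|.
$$
Our first estimate is deterministic.

\begin{lemma}\label{lem:response}
If $\kappa>0$, then
\begin{equation}\label{eq:grad}
\sum_{e\in E}(\partial_ef)^2\leq\frac{\beta^2}{2\kappa}.
\end{equation}
If $\kappa=0$, there are continuous functions $D_u(J)\geq0$, $u\in V$, such that
\begin{equation}\label{eq:radial}
\sum_{u\in V}D_u\leq8,\qquad\Big(\sum_{e\ni u}J_e\partial_ef\Big)^2\leq(1+\beta\rho_u)D_u .
\end{equation}
If moreover $u$ has exactly two neighbours in $V$, then each of its two edges satisfies
\begin{equation}\label{eq:degtwo}
(J_e\partial_ef)^2\leq(1+\beta\rho_u)^2D_u .
\end{equation}
\end{lemma}

\begin{proof}
On symmetric matrices with zero diagonal, the Hessian of $-\Phi$ at $X$ is the positive definite form
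$$
B(Y,Z):=\frac12\Tr(MYMZ)+\kappa\sum_{e\in E}Y_eZ_e .
$$
Differentiating the stationarity equation gives $B(\partial_eX,Z)=\beta Z_e$ for all $Z$. Let $Y$ be defined by $B(Y,Z)=Z_{xy}$ for all $Z$. Then
$$
\partial_ef=B(Y,\partial_eX)=\beta Y_e .
$$
Put $\hat Y:=M^{1/2}YM^{1/2}$. We have
$$
\frac12\|\hat Y\|_2^2+\kappa\sum_eY_e^2=Y_{xy}=\langle p_x,\hat Yp_y\rangle\leq\|\hat Y\|_2 .
$$
Hence $\|\hat Y\|_2\leq2$ and $\kappa\sum_eY_e^2\leq1/2$, which gives (\ref{eq:grad}).

Let now $\kappa=0$ and $\Lambda:=\diag\lambda$. From $M_{uu}X_{uu}\geq1$ and $(MX)_{uu}=1$ we get
$$
1\leq\lambda_u\leq1+\beta\rho_u .
$$
The graph is bipartite, so $2\Lambda-M$ is conjugate to $M$ by a diagonal matrix of signs. Thus $M\leq2\Lambda$, whence $\Lambda^{-1}\leq2M^{-1}$ and $M\Lambda^{-1}M\leq2M$. Define $D_u:=\lambda_u^{-1}\|M^{1/2}YM\delta_u\|^2$. Then
$$
\sum_uD_u=\Tr(M\Lambda^{-1}M\,YMY)\leq2\|\hat Y\|_2^2\leq8,
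$$
and for all $u,v\in V$
\begin{equation}\label{eq:MY}
|(MY)_{uv}|=|\langle M^{1/2}YM\delta_u,p_v\rangle|\leq\sqrt{\lambda_uD_u}.
\end{equation}
Since $Y_{uu}=0$, we have $(MY)_{uu}=-\sum_{e\ni u}J_e\partial_ef$. This proves (\ref{eq:radial}).

Finally suppose that the only edges at $u$ are $e=uv$ and $e'=uv'$. Then
$$
(MY)_{uv}=\lambda_uY_e-\beta J_{e'}Y_{vv'},\qquad(MY)_{uv'}=\lambda_uY_{e'}-\beta J_eY_{vv'} .
$$
Eliminating $Y_{vv'}$ and using (\ref{eq:MY}), we find $|J_e\partial_ef-J_{e'}\partial_{e'}f|\leq\beta\rho_u\sqrt{D_u/\lambda_u}$. The sum of the same two terms is bounded by $\sqrt{\lambda_uD_u}$. Therefore $2|J_e\partial_ef|\leq(\lambda_u+\beta\rho_u)\sqrt{D_u/\lambda_u}$, and (\ref{eq:degtwo}) follows.
\end{proof}

For $\kappa=0$ the lemma controls only dilations of the couplings. To reverse a sign we have to pass through zero, where this control degenerates. The next two lemmas bridge the gap by analyticity.

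\begin{lemma}\label{lem:analytic}
Let $\kappa=0$, let $J,\theta\in\R^E$ with $\sum_e|\theta_e|\leq1$, and put $\varphi(t):=f(J+t\theta)$. Then
\begin{equation}\label{eq:cauchy}
|\varphi^{(j)}(t)|\leq j!\,(16\beta)^j\qquad\text{for all }t\in\R,\ j\geq1 .
\end{equation}
\end{lemma}

\begin{proof}
As $J$ is arbitrary, it is enough to consider the derivatives at $0$. Let $X$, $M$ and $p_u$ be evaluated at $J$. For complex $t$ with $|t|<1/(16\beta)$, let $W$ be the symmetric matrix with entries $\beta t\theta_e$ on the edges and zero elsewhere. Then $\hat W:=X^{1/2}WX^{1/2}$ satisfies $\|\hat W\|_2\leq2\beta|t|\leq1/8$.

In the Hilbert space of complex symmetric matrices, let $\Pi$ be the projection on the orthogonal complement of the span of the $p_up_u^T$, $u\in V$. It preserves real matrices. Consider the map
$$
Z\longmapsto\Pi\Big(\hat W+\sum_{j\geq2}(-Z)^j\Big).
$$
It sends the ball $\|Z\|_2\leq1/5$ into itself, because $1/8+1/20<1/5$. Its Lipschitz constant there is at most $\sum_{j\geq2}j5^{1-j}=9/16$. The fixed point $Z(t)$ is the uniform limit of the iterates started at $0$. It is therefore holomorphic in $t$, and real for real $t$.

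For real $t$ put $X':=X^{1/2}(I+Z)X^{1/2}$. This matrix is positive definite, and it has unit diagonal because $\Pi Z=Z$. The fixed point equation says that $\Pi\big((I+Z)^{-1}-I+\hat W\big)=0$. Multiplying on both sides by $M^{1/2}$, we see that $(X')^{-1}-M+W$ is diagonal. So $X'$ satisfies (\ref{eq:M}) for the couplings $J+t\theta$, and by concavity $X'=X(J+t\theta)$.

Thus $\varphi(t)-\varphi(0)=p_x^TZ(t)p_y$ extends holomorphically to the disc, with modulus at most $1/5$. Cauchy's estimates give (\ref{eq:cauchy}).
\end{proof}

\begin{lemma}\label{lem:cross}
Let $\varphi$ satisfy (\ref{eq:cauchy}) and let $0<t_0\leq1/(64\beta)$. For every integer $m\geq1$,
$$
\int_{|t|\leq t_0}|\varphi'|\,dt\leq2\int_{t_0/(8m)\leq|t|\leq t_0}|\varphi'|\,dt+2^{1-m}.
$$
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $\varphi'$ at $0$ of degree $m-1$, and let $\|\cdot\|_1$ be the norm of $L^1[-t_0,t_0]$. By (\ref{eq:cauchy}),
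$$
\|\varphi'-P\|_1\leq2(m+1)(16\beta t_0)^{m+1}\leq2^{-m-1}.
$$
We use the standard argument for Nikolskii's inequality. The trigonometric polynomial $T(s):=t_0P(t_0\cos s)\sin s$ has degree at most $m$, and $\int_0^{2\pi}|T|=2\|P\|_1$. Bounding each Fourier coefficient, we get
$$
\sup|T|\leq\frac{2m+1}{\pi}\|P\|_1\leq m\|P\|_1 .
$$
If $|\cos s|\leq1/(8m)$ then $|\sin s|\geq1/2$. So $|P(t)|\leq2m\|P\|_1/t_0$ for $|t|\leq t_0/(8m)$, and this interval carries at most half of $\|P\|_1$. The claim therefore holds for $P$ with no error term. Returning to $\varphi'$ costs at most $3\cdot2^{-m-1}$.
\end{proof}

Let $f^e$ denote $f$ evaluated after the sign of $J_e$ has been reversed. Let $\E_u$ denote integration over the couplings of the edges of $E$ at $u$, all the others being fixed.

\begin{lemma}\label{lem:flip}
Assume \textbf{H2} or \textbf{H3}. Let $e\in E$ and let $u\notin\{x,y\}$ be an endpoint of $e$; under \textbf{H2}, suppose that $u$ is the endpoint with an odd coordinate. For every integer $m\geq1$,
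$$
\E_u(f-f^e)^2\leq Cm^a\,\E_uD_u+C4^{-m}.
$$
\end{lemma}

\begin{proof}
Write the vector of the couplings at $u$ as $\rho\theta$, where $\rho>0$ and $\theta$ is a unit vector. We use the $\ell^1$ norm under \textbf{H3} and the Euclidean norm under \textbf{H2}. Let $w$ be the conditional density of $\rho$ given $\theta$. Let $\varphi(s)$ and $D(s)$ be the values of $f$ and $D_u$ when these couplings equal $s\theta$. By (\ref{eq:radial}),
\begin{equation}\label{eq:ray}
s^2\varphi'(s)^2\leq(1+2\beta s)D(s),\qquad s>0 .
\end{equation}
Put $I(\theta):=\int_0^\infty Dw\,ds$. Its average over $\theta$ is $\E_uD_u$.

In both cases we shall choose a constant $t_0\leq1/(64\beta)$ such that, uniformly in $\theta$,
\begin{equation}\label{eq:wtail}
w(s+t)\leq Ce^{-ct}w(s)\qquad(s\geq t_0,\ t\geq0).
\end{equation}
For $\rho>t_0$ the Cauchy--Schwarz inequality gives
$$
(\varphi(\rho)-\varphi(t_0))^2\leq\frac2c\int_{t_0}^\rho e^{c(\rho-s)/2}\varphi'(s)^2\,ds .
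$$
Integrating against $w$ and using (\ref{eq:wtail}) and (\ref{eq:ray}), we obtain
\begin{equation}\label{eq:tail}
\int_{t_0}^\infty(\varphi(\rho)-\varphi(t_0))^2w(\rho)\,d\rho\leq C\int_{t_0}^\infty(\varphi')^2w\,ds\leq CI(\theta).
\end{equation}

\smallskip
\emph{Case} \textbf{H3}. Let $k\leq6$ be the number of edges of $E$ at $u$. Then $w(s)$ is proportional to $s^{\alpha k-1}G(s)$, where $G(s):=\prod_{e'\ni u}g(s|\theta_{e'}|)$. Since $\sum|\theta_{e'}|=1$, we have $G(s+t)\leq Ce^{-c_0t}G(s)$. This implies (\ref{eq:wtail}) for any fixed $t_0$, and also $\int_0^\infty s^{\alpha k-1}G\,ds\leq C$.

Choose $t_1>0$ with $g(t_1)>0$. Then $g\geq g(t_1)/C_0$ on $[0,t_1]$. With $t_0:=\min(t_1,1/(64\beta))$ it follows that
$$
w(s)\geq cs^{\alpha k-1}\qquad(0<s\leq t_0).
$$
As $u\notin\{x,y\}$, the function $\varphi$ is even by (\ref{eq:gauge}). Lemmas \ref{lem:analytic} and \ref{lem:cross}, the Cauchy--Schwarz inequality and (\ref{eq:ray}) give
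\begin{align*}
\Big(\int_0^{t_0}|\varphi'|\,ds\Big)^2&\leq8\int_{t_0/(8m)}^{t_0}\frac{ds}{s^2w(s)}\ \int_0^{t_0}s^2(\varphi')^2w\,ds+C4^{-m}\\
&\leq Cm^{6\alpha}I(\theta)+C4^{-m}.
\end{align*}
Together with (\ref{eq:tail}), this yields $\E_u(f-\varphi(0))^2\leq Cm^a\E_uD_u+C4^{-m}$. The number $\varphi(0)$ does not depend on the couplings at $u$, and $\nu$ is symmetric. So the same bound holds for $f^e$ in place of $f$, and the claim follows.

\smallskip
\emph{Case} \textbf{H2}. The site $u$ has at most two neighbours. If it has only one in $V$, then $f^e=f$ by (\ref{eq:gauge}). Otherwise $\theta$ is uniform on the circle and $w(s)=se^{-s^2/2}$, so (\ref{eq:wtail}) holds with $t_0:=1/(64\beta)$. For $\rho<t_0$ we have $(\varphi(\rho)-\varphi(t_0))^2\leq\rho^{-1}\int_\rho^{t_0}s^2(\varphi')^2ds$. Hence
$$
\int_0^{t_0}(\varphi(\rho)-\varphi(t_0))^2w(\rho)\,d\rho\leq\int_0^{t_0}s^3(\varphi')^2\,ds\leq CI(\theta).
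$$
Let $\rho'$ be an independent copy of $\rho$, conditioned to be at most $t_0$. Its density is at most $Cw$. By the last display and (\ref{eq:tail}), replacing $\rho\theta$ with $\rho'\theta$ changes $f$ by at most $C\E_uD_u$ in mean square. By symmetry the same is true of $f^e$.

It remains to bound the mean square of $f(t,t')-f(-t,t')$, where $(t,t'):=\rho'\theta$ and the first variable is the coupling of $e$. This vector has a bounded density supported in $[-t_0,t_0]^2$. On that square, Lemmas \ref{lem:analytic} and \ref{lem:cross}, the Cauchy--Schwarz inequality and (\ref{eq:degtwo}) give
\begin{align*}
(f(t,t')-f(-t,t'))^2&\leq Cm\int_{-t_0}^{t_0}s^2\,\partial_ef(s,t')^2\,ds+C4^{-m}\\
&\leq Cm\int_{-t_0}^{t_0}D_u(s,t')\,ds+C4^{-m}.
\end{align*}
The Gaussian density is bounded below on the square. So the average of the right hand side is at most $Cm\,\E_uD_u+C4^{-m}$.
\end{proof}

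We can now bound the covariance of the dual model. The conditioning in the next statement will take care of the unboundedness of the couplings. Put $\ell(r):=(\log(r+2))^a$.

\begin{proposition}\label{prop:decay}
For all $x,y\in V$, with $r:=|x-y|$,
$$
\E\big[X_{xy}^2\ \big|\ (J_e)_{e\ni y}\big]\leq C\,\frac{\ell(r)}{r+1}.
$$
\end{proposition}

\begin{proof}
Since $|X_{xy}|\leq1$ we may assume $r\geq6$. Denote the conditional expectation by $\E'$. Let $\Gamma_j$ be the set of edges of $E$ that join a site at distance $j$ from $x$ to a site at distance $j+1$. These sets partition $E$. Take $1\leq j\leq r-3$. The endpoints of the edges of $\Gamma_j$ are different from $x$ and $y$, and are not adjacent to $y$. Apply (\ref{eq:gauge}) with $\varsigma_v=-1$ exactly when $|v-x|\leq j$. It shows that reversing all the couplings in $\Gamma_j$ changes $f$ into $-f$.

Under \textbf{H1}, $f$ thus has mean zero given the couplings outside $\Gamma_j$. The Gaussian Poincar\'e inequality gives $\E'f^2\leq\sum_{e\in\Gamma_j}\E'(\partial_ef)^2$. Summing over $j$ and using (\ref{eq:grad}), we get
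$$
(r-3)\,\E'f^2\leq\frac{\beta^2}{2\kappa}.
$$

Under \textbf{H2} or \textbf{H3} we condition also on the absolute values of the couplings in $\Gamma_j$. Their signs are independent and uniform, and $f$ has mean zero as a function of them. The Poincar\'e inequality on the discrete cube gives $\E'f^2\leq\frac14\sum_{e\in\Gamma_j}\E'(f-f^e)^2$. We sum over $j$ and apply Lemma \ref{lem:flip}. There are at most $Cr^3$ edges in the sum, and each site $u$ is used for at most six of them. Since $\sum_uD_u\leq8$,
$$
(r-3)\,\E'f^2\leq Cm^a+Cr^34^{-m}.
$$
The choice $m=\lceil2\log_2r\rceil$ concludes the proof.
\end{proof}

\subsection{Absence of Condensation}

We compare the diagonal of the resolvent $(M+\eta)^{-1}$ with that of $X$, which equals one. A column of $X$, cut off at a large distance, serves as a test function.

\begin{proof}[Proof of (\ref{eq:main1})]
Fix $x\in V$ and an integer $R\geq2$. Define
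$$
d_j:=\frac1{(j+1)\ell(j)},\qquad\Sigma_R:=\sum_{0\leq j<R}d_j,\qquad\chi_v:=\frac1{\Sigma_R}\sum_{|v-x|\leq j<R}d_j .
$$
Then $0\leq\chi\leq1$, $\chi_x=1$, and $\chi_v=0$ for $|v-x|\geq R$. Put $\xi_v:=X_{xv}$ and $\psi_v:=\chi_v\xi_v$. Since $M\xi=\delta_x$, we have $\langle\chi^2\xi,M\xi\rangle=1$. By the symmetry of $M$ and (\ref{eq:M}),
$$
\langle\psi,M\psi\rangle-1=\sum_{u,v}M_{uv}\xi_u\xi_v(\chi_u\chi_v-\chi_u^2)=\sum_{uv\in E}K_{uv}\xi_u\xi_v(\chi_u-\chi_v)^2=:\mathcal E_x .
$$
The Cauchy--Schwarz inequality gives $1=\psi_x^2\leq(M+\eta)^{-1}_{xx}\,\langle\psi,(M+\eta)\psi\rangle$. Using $1-1/t\leq t-1$ for $t>0$, and $|\psi_v|\leq1$, we deduce
\begin{equation}\label{eq:test}
1-(M+\eta)^{-1}_{xx}\leq\mathcal E_x+\eta(2R+1)^3 .
\end{equation}

Let $uv\in\Gamma_j$, with $\Gamma_j$ as in the previous proof. We apply Proposition \ref{prop:decay} with $y=u$ and with $y=v$. Both times $J_{uv}$ is among the conditioning variables, so
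$$
\E|K_{uv}\xi_u\xi_v|\leq\frac12\,\E\big[(\beta|J_{uv}|+\kappa)(\xi_u^2+\xi_v^2)\big]\leq C\,\frac{\ell(j)}{j+1}.
$$
In three dimensions $|\Gamma_j|\leq C(j+1)^2$. Therefore
\begin{equation}\label{eq:capacity}
\E\,\mathcal E_x\leq\frac C{\Sigma_R^2}\sum_{0\leq j<R}(j+1)\ell(j)\,d_j^2=\frac C{\Sigma_R}.
\end{equation}

For $0<\mu\leq\eta$ we have $\frac1\mu\leq2\big(\frac1\mu-\frac1{\mu+\eta}\big)$, and the right hand side is positive for all $\mu>0$. Since $X_{xx}=1$, it follows that
$$
\cN_L(\eta)\leq\frac2{|V|}\sum_{x\in V}\big(1-(M+\eta)^{-1}_{xx}\big).
$$
By (\ref{eq:test}) and (\ref{eq:capacity}), $\E\,\cN_L(\eta)\leq C/\Sigma_R+C\eta R^3$. Now we use $a\leq1$: the sum $\Sigma_R$ grows like $(\log R)^{1-a}$ if $a<1$, and like $\log\log R$ if $a=1$. Taking $R=\lceil\eta^{-1/4}\rceil$ gives (\ref{eq:main1}).
\end{proof}

\subsection{From the Gaussian to the Spherical Ensemble}

The Gibbs measure is singular with respect to $\gamma_X$, so we first spread it in the radial directions. Let $S$ have law $\omega:=\omega_L^\tau$. Let $R_x$, $x\in V$, be independent of each other and of $S$, each distributed as the norm of a standard Gaussian vector in $\R^n$. We call $\tilde\omega$ the law of
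$$
z_x:=R_xS_x/\sqrt n,\qquad x\in V .
$$
The same operation turns $\sigma$ into the standard Gaussian measure $\gamma_I$, and $\Ent(\tilde\omega|\gamma_I)=\Ent(\omega|\sigma)$. Put $c_n:=\mathbf ER_x/\sqrt n$. The variance of $R_x$ is at most one by the Gaussian Poincar\'e inequality, so
\begin{equation}\label{eq:chi}
0\leq1-c_n^2\leq\frac1n,\qquad\mathbf E\Big(\frac{R_x}{\sqrt n}-1\Big)^2=2(1-c_n)\leq\frac2n .
\end{equation}

\begin{proposition}\label{prop:entropy}
Put $b_e:=\beta|J_e|+\kappa$. For all $n$, $J$ and $\tau$,
$$
\frac1n\Ent(\tilde\omega|\gamma_X)\leq2\sum_{e\in\partial E}b_e+\frac6{\sqrt n}\sum_{e\in E}b_e .
$$
\end{proposition}

\begin{proof}
Write $Q_{xy}(z):=z_x\cdot z_y/n$. The exponent in (\ref{eq:gibbs}) is $n\sum_eh_e(Q_e(S))$. On $[-1,1]$ both $|h_e|$ and $|h_e'|$ are at most $b_e$. Let $Z^{\rm free}$ be the partition function without the edges of $\partial E$.

We first bound $Z^{\rm free}$ from below. Let $z$ have law $\gamma_X$, and let $\pi$ be the law of the spins $S_x=\sqrt n\,z_x/\|z_x\|$. Relative entropy decreases under a map, and $\Tr X=|V|$. Hence
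$$
\Ent(\pi|\sigma)\leq\Ent(\gamma_X|\gamma_I)=-\frac n2\log\det X .
$$
Each $z_x$ is a standard Gaussian vector, and $Q_e(z)$ has mean $X_e$ and variance at most $2/n$. With (\ref{eq:chi}) this gives $\pi(|Q_e-X_e|)\leq3\sqrt{2/n}\leq5/\sqrt n$. By the Gibbs variational principle,
\begin{equation}\label{eq:Zlow}
\frac1n\log Z^{\rm free}\geq\Phi(X)-\frac5{\sqrt n}\sum_{e\in E}b_e .
\end{equation}

Next, put $\bar Q:=\omega(Q)$. The function $h_e$ is concave and $h_e'(X_e)=K_e$, so $\omega(h_e(Q_e))\leq h_e(X_e)+K_e(\bar Q_e-X_e)$. The boundary edges change both the exponent and the logarithm of the partition function by at most $n\sum_{\partial E}b_e$. Using (\ref{eq:Zlow}), we obtain
\begin{align}
\frac1n\Ent(\omega|\sigma)&\leq\sum_{e\in E}\omega(h_e(Q_e))-\frac1n\log Z^{\rm free}+2\sum_{e\in\partial E}b_e\nonumber\\
&\leq\sum_{e\in E}K_e(\bar Q_e-X_e)-\frac12\log\det X+2\sum_{e\in\partial E}b_e+\frac5{\sqrt n}\sum_{e\in E}b_e .\label{eq:entsigma}
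\end{align}

The matrix $\tilde Q:=\tilde\omega(Q)$ has unit diagonal and off-diagonal entries $c_n^2\bar Q_{xy}$. In particular $\Tr\tilde Q=|V|=\Tr(MX)$. From the explicit density of $\gamma_X$ with respect to $\gamma_I$ and from (\ref{eq:M}),
\begin{align*}
\frac1n\Ent(\tilde\omega|\gamma_X)&=\frac1n\Ent(\omega|\sigma)+\frac12\Tr\big(M(\tilde Q-X)\big)+\frac12\log\det X\\
&=\frac1n\Ent(\omega|\sigma)-\sum_{e\in E}K_e(\tilde Q_e-X_e)+\frac12\log\det X .
\end{align*}
We insert (\ref{eq:entsigma}). The determinants cancel, and $|K_e(\bar Q_e-\tilde Q_e)|\leq b_e/n$ by (\ref{eq:chi}). This gives the claim.
\end{proof}

Proposition \ref{prop:entropy} holds for all couplings, including those of an ordered ferromagnet. Entropy per site does not detect the modes of vanishing energy, and it is for them that we need (\ref{eq:main1}). We also use Talagrand's transport inequality \cite{Ta}: if $\gamma$ is the standard Gaussian measure on $\R^k$, every probability measure $\mu$ admits a coupling $(z,z')$ with $\gamma$ such that $\mathbf E\|z-z'\|^2\leq2\Ent(\mu|\gamma)$.

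\begin{proof}[Proof of (\ref{eq:main2})]
For any coupling $(S,z')$ of $\omega$ and $\gamma_X$ we have $\omega(S_x)=\mathbf E(S_x-z_x')$. The first inequality in (\ref{eq:main2}) thus follows from Jensen's inequality.

For the second, put $t:=\min(n,L)$. Since $\cW(\omega,\gamma_X)\leq2$, we may assume $t\geq2^{16}$. Set $\eta:=t^{-1/4}\leq1/16$. Fix $J$ and $\tau$. We let $V\times V$ matrices act on the site index of $(\R^n)^V$, and for a random element of this space we write
$$
\|z\|_*^2:=\frac1{n|V|}\,\mathbf E\sum_{x\in V}\|z_x\|^2 .
$$
Apply Talagrand's inequality after the change of variables $M^{1/2}$. It gives a coupling $(z,z')$ of $\tilde\omega$ and $\gamma_X$ with
$$
\mathbf E\langle z-z',M(z-z')\rangle\leq2\Ent(\tilde\omega|\gamma_X).
$$
Let $P$ be the spectral projection of $M$ on $(\eta,\infty)$, let $P^\perp:=I-P$, and put $s:=\|P(z-z')\|_*$. By Proposition \ref{prop:entropy},
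$$
s^2\leq\Delta:=\frac2{\eta|V|}\Big(2\sum_{e\in\partial E}b_e+\frac6{\sqrt n}\sum_{e\in E}b_e\Big).
$$

We turn to the low modes. By definition $\|P^\perp z'\|_*^2=\cN_L(\eta)$. The constraints give $\|z\|_*=\|z'\|_*=1$, so $s\leq2$ and
$$
\|P^\perp z\|_*^2=\cN_L(\eta)+\|Pz'\|_*^2-\|Pz\|_*^2\leq\cN_L(\eta)+2s .
$$
Consequently
$$
\|z-z'\|_*^2\leq s^2+2\|P^\perp z\|_*^2+2\|P^\perp z'\|_*^2\leq4\cN_L(\eta)+6s .
$$
The spins $S_x=\sqrt n\,z_x/\|z_x\|$ have law $\omega$, and $\|S-z\|_*^2\leq2/n$ by (\ref{eq:chi}). Hence
$$
\cW(\omega_L^\tau,\gamma_X)^2\leq8\cN_L(\eta)+12\sqrt\Delta+\frac4n .
$$
The right hand side does not depend on $\tau$. As $|E|\leq3|V|$ and $|\partial E|\leq C|V|/L$, we have $\E\Delta\leq Ct^{-1/4}$. By (\ref{eq:main1}) the expectation of the right hand side is at most $C\e(t^{1/4})+Ct^{-1/8}\leq C\e(t)$.
\end{proof}

\section{Conclusions and Outlooks}\label{sec:concl}

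For the three-dimensional models in \textbf{H}, the Legendre duality between the spherical and Gaussian descriptions extends from the free energies to the measures, at every positive temperature and in the limit of large $n$. The Gaussian measure in (\ref{eq:main2}) is the same for all boundary conditions. The Gibbs measures of any two of them are therefore close to each other, which is an approximate form of uniqueness.

The bound on the order parameter passes to all infinite volume Gibbs states, that is, to all solutions of the DLR equations. This includes the extremal ones, in which the rotation symmetry could be broken.

\begin{corollary}
Assume \textbf{H} and let $\beta>0$, $n\geq16$. For almost every $J$, every infinite volume Gibbs state $\omega$ satisfies
$$
\limsup_{N\to\infty}\frac1{n|V_N|}\sum_{x\in V_N}\|\omega(S_x)\|^2\leq C\,\e(n).
$$
\end{corollary}

\begin{proof}
Take $L=n$ and tile $\Lat$ with the translates of $V_L$ by $2L\Z^3$. By the DLR equations and Jensen's inequality, the average of $\|\omega(S_x)\|^2/n$ over a tile is at most the supremum in (\ref{eq:q}) for that tile. These suprema do not depend on $\omega$. They are bounded, identically distributed, and independent for tiles that are not adjacent. By the strong law of large numbers, their average over the tiles meeting $V_N$ converges almost surely to $q_{n,n}(\beta)\leq C\e(n)$.
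\end{proof}

We have not proved the theorem for the model simulated in \cite{LDY}, with Gaussian couplings on $\Z^3$ and $\kappa=0$. It is the limit of \textbf{H1} as $\kappa\to0$ and a limit of laws in \textbf{H3}, but our constants diverge in both limits. The Gaussian law has $\alpha=1$, so Section \ref{sec:response} applies to it with $a=6$ and gives $\E X_{xy}^2\leq C(\log r)^6/r$ for $r=|x-y|\geq2$. The sum $\Sigma_R$ in (\ref{eq:capacity}) then stays bounded. The whole loss occurs in Lemma \ref{lem:flip}, and Proposition \ref{prop:decay} with one power of the logarithm in place of six would settle this case too. Couplings equal to $\pm1$ are also outside our method, which differentiates in the disorder.

Two further questions remain. The numerical results suggest that there is no condensate in dimensions four and five either \cite{LY,BWM}. In dimension $d$ our cutoff argument would need $\E X_{xy}^2$ to decay like $|x-y|^{2-d}$, which is more than the cuts provide when $d>3$. Finally, it would be interesting to know whether, at a given temperature, the order parameter in three dimensions is exactly zero once $n$ is large enough.

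\end{document}
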